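# Minimax Rates for Model Averaging Weights in Misspecified Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how accurately model averaging weights can be estimated in quantile regression. The working density is asymmetric Laplace, and the candidate models are well conditioned and bounded in number. Following Bao, Cai, Sun and Wang (2023), misspecification is measured by a chi-square divergence, whose average is at most a bounded level $\varepsilon$. For independent data with bounded covariates of bounded dimension, the minimax rate for the sample-dependent oracle weights is $n^{-1/2}+\varepsilon^{1/2}n^{-1/4}$. The nonrandom pseudo-true weights are harder to estimate. Their minimax rate, which also holds under summable strong mixing coefficients, is $n^{-1/2}+\varepsilon^{5/6}n^{-1/12}$. For $\varepsilon=1$, two density conditions, imposed singly or together, change the exponent $1/12$ to exactly $1/8$, $1/6$ and $1/4$. When the dimension $p$ diverges with $p\le n^{1-\nu}$ for some $\nu>0$, the rate is $(p/n)^{1/12}$ up to a factor $\sqrt{\ln p}$, even with three candidates. This last result assumes independence, bounded fits, a leverage condition and a constant level of misspecification. The penalized criterion of Bao et al. attains all the upper bounds.

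**Keywords:** Model averaging; Quantile regression; Minimax lower bound; Misspecification; Pseudo-true weights

**JEL Classification:** C13, C22, C52.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is a standard tool for forecasting value-at-risk and other features of a conditional distribution. The relevant predictors are seldom known, so it is common to fit several quantile regressions and average them. Lu and Su (2015) chose the weights by the jackknife, and Wang et al. (2023) added a screening step for high dimensional covariates. Their guarantees concern the loss of the averaged forecast. The weights matter as well, because they determine the averaged coefficients and are used to compare the candidates.

A second line of work studies the convergence of the weights. Liao et al. (2019) did so for vector autoregressions. Bao, Cai, Sun and Wang (2023), henceforth BCSW, proposed a penalized Kullback-Leibler (KL) criterion for quantile regression with weights in $[0,1]^M$. Their Theorem 2 states that

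$$
\|\widehat w-w^*\|=O_p\big(\xi_n^{1/2}n^{-1/2+\delta/2}\big). \tag{1}
$$

Here $w^*$ minimizes the KL loss of the fitted candidates, $\delta>0$, and $\xi_n$ is the total chi-square divergence of the best working density from the true one. Gu et al. (2025) and Zhao et al. (2026) gave further convergence results for weights under the check loss. Zischke et al. (2022) treated forecast combination as regular two-stage estimation and showed that the first stage drives the variability of forecast performance. Minimax results for aggregation, such as Tsybakov (2003) and Peng (2026), concern excess squared loss. We know of no minimax lower bound for the weights of a quantile model average.

The bound (1) leaves three questions open. First, it is not known whether it is sharp. Second, its conditions force $\xi_n=o(n)$, so it does not cover misspecification that persists as the sample grows. Third, $w^*$ is random, so (1) does not say how fast the weights approach a population quantity.

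This paper answers these questions for the asymmetric Laplace density and a bounded number of well conditioned candidates. Suppose first that the covariates and their dimension are bounded. For independent data, (1) improves to $O_p(n^{-1/2}+\xi_n^{1/2}n^{-3/4})$, and no estimator improves on this in the worst case. Under persistent misspecification this rate is $n^{-1/4}$. The population weights then have minimax rate $n^{-1/12}$, with independent data or with summable strong mixing coefficients. Section 4 lets the dimension $p$ diverge, under independence, bounded fits and a leverage condition. There, three weights already suffer from the dimension of the candidates, and the rate is $(p/n)^{1/12}$ up to a logarithmic factor.

There are three difficulties. First, a chi-square bound does not keep the true density away from zero. A vanishing density is known to slow quantile estimation (Knight, 1998). We show that the chi-square bound forces cubic growth of the risk, an inequality of the kind studied by Steinwart and Christmann (2011). Second, errors in the candidates perturb the criterion for the weights. Hölder stability of minimizers under a growth condition is a standard idea (Bonnans and Shapiro, 2000), and here it costs a cube root. Our main construction shows that every estimator must pay this cost. Third, the lower bound in high dimensions must hide a nonsmooth functional of many coefficients. For this we use priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011).

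Section 2 defines the estimator and its targets. Section 3 gives the rates in bounded dimension, and Section 4 treats a diverging dimension. Section 5 presents the least favorable example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Averaging Estimation

### 2.1 Model Framework

Let $(y_i,x_i)$, $1\le i\le n$, be stationary, with $x_i\in\mathbb R^p$. The conditional density $f_0(y|x)$ is positive, and $F_0(y|x)$ is its distribution function. Fix $\tau\in(0,1)$ and put

$$
\rho(u)=u\{\tau-\mathbf 1(u\le0)\},\qquad \phi(u)=\tau(1-\tau)e^{-\rho(u)} .
$$

Thus $\phi$ is the asymmetric Laplace density. Its distribution function $\Phi$ satisfies $\Phi(0)=\tau$. Define

$$
L_n(\theta)=\frac1n\sum_{i=1}^n\{\rho(y_i-x_i'\theta)-\rho(y_i)\},\qquad R(\theta)=\mathbb EL_n(\theta),
$$

$$
R_n(\theta)=\frac1n\sum_{i=1}^n\int\{\rho(y-x_i'\theta)-\rho(y)\}f_0(y|x_i)\,dy .
$$

The $m$th candidate model, $1\le m\le M$, uses a subvector $x_{(m)}$ of $k_m$ covariates. Let $V_m\subset\mathbb R^p$ be the corresponding coordinate subspace. The estimator $\widehat\theta^{(m)}$ minimizes $L_n$ over $V_m$, and the pseudo-true value $\theta^{(m)}$ minimizes $R$ over $V_m$. These vectors are the columns of the $p\times M$ matrices $\widehat\Theta$ and $\Theta$. Write $\Sigma=\mathbb Exx'$, and let $\|\cdot\|$ be the Euclidean or operator norm.

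### 2.2 Weight Choice Criterion

Let $\mathcal W=[0,1]^M$. The weight vector $\widehat w$ is any global minimizer over $\mathcal W$ of

$$
G_n(w)=nL_n(\widehat\Theta w)+\Pi_n(w).
$$

BCSW use the penalty $\Pi_n(w)=\lambda_{n,1}\sum_mw_mk_m+\sum_jp_{\lambda_{n,2}}(|(\widehat\Theta w)_j|)$. There are two natural targets,

$$
w^*=\arg\min_{w\in\mathcal W}R_n(\widehat\Theta w),\qquad w^\circ=\arg\min_{w\in\mathcal W}R(\Theta w).
$$

The KL loss of BCSW equals $nR_n(\widehat\Theta w)$ plus a term free of $w$. Hence the *oracle weight* $w^*$ is the target of their Theorem 2, and $\Theta w^*$ is the target of their Theorem 3. Both are random. The *pseudo-true weight* $w^\circ$ and the coefficient $\theta^\circ=\Theta w^\circ$ are nonrandom.

Misspecification is measured by

$$
\chi(q,x)=\int\frac{\{\phi(y-q)-f_0(y|x)\}^2}{f_0(y|x)}\,dy .
$$

The index in (1) is $\xi_n=\sum_i\chi(x_i'\widehat\Theta w^*,x_i)$.

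## 3 Asymptotic Theories

Fix a constant $K\ge1$. The law of the data and the level $\varepsilon\in[0,K]$ may change with $n$.

**Assumption 1.** *The strong mixing coefficients of $(y_i,x_i)$ satisfy $\sum_{k\ge1}\alpha(k)\le K$.*

**Assumption 2.** *We have $p\le K$, $\|x\|\le K$ and $\|\Theta\|\le K$. The smallest eigenvalues of $\Sigma$ and $\Theta'\Sigma\Theta$ are at least $1/K$.*

**Assumption 3.** *$\mathbb E\chi(x'\theta^\circ,x)\le\varepsilon$.*

**Assumption 4.** *The function $\Pi_n/n$ is Lipschitz on $\mathcal W$ with constant $\Lambda_n=O_p(n^{-1/2})$.*

The next two conditions are imposed only where stated.

- **(LB)** $f_0(y|x)\ge1/K$ whenever $|y-x'\theta^{(m)}|\le1/K$ for some $m$.
- **(UB)** $f_0(y|x)\le K$ for all $(y,x)$.

**Remark 1** (Discussion of the assumptions). Assumption 1 only requires summable coefficients, which the mixing condition of BCSW implies. The condition on $\Theta'\Sigma\Theta$ is the population form of their eigenvalue condition, and it gives $M\le p$. Assumption 3 is the population form of $\xi_n\le n\varepsilon$. Assumption 4 holds with no penalty. It also holds for LASSO and SCAD penalties with $\lambda_{n,1},\lambda_{n,2}=O(\sqrt n)$, the order that BCSW allow.

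All $O_p$ statements are uniform over $\varepsilon$ and over the candidate families and laws satisfying the stated assumptions. We call $r_n$ a *lower bound* for a target $T$ over a class if the following holds for some $c>0$ and all large $n$: for every estimator $\widetilde T$, some member of the class has

$$
P(\|\widetilde T-T\|\ge cr_n)\ge1/4 .
$$

The estimator may know $\tau$, $K$, $\varepsilon$ and the candidate family. A lower bound that some estimator attains is the *minimax rate*. Put

$$
r_n^*=n^{-1/2}+\varepsilon^{1/2}n^{-1/4},\qquad
r_n^{\rm LB}=n^{-1/2}+\varepsilon^{2/3}n^{-1/6},\qquad
r_n^\circ=n^{-1/2}+\varepsilon^{5/6}n^{-1/12}.
$$

We begin with the candidate estimators.

**Lemma 1.** *Under Assumptions 1–3, $\|\widehat\Theta-\Theta\|=O_p(r_n^*)$. If (LB) also holds, then $\|\widehat\Theta-\Theta\|=O_p(n^{-1/2})$.*

Thus (LB) implies the root-$n$ condition on the candidates under which BCSW state (1).

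**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(i) The errors $\|\widehat w-w^\circ\|$, $\|\widehat\Theta\widehat w-\theta^\circ\|$ and $\|w^*-w^\circ\|$ are $O_p(r_n^\circ)$. Under (LB) they are $O_p(r_n^{\rm LB})$. Moreover, $\xi_n=O_p(1+n\varepsilon)$.*

*(ii) If the observations are independent, then $\|\widehat w-w^*\|$ and $\|\widehat\Theta\widehat w-\Theta w^*\|$ are $O_p(r_n^*)$, and*

$$
\|\widehat w-w^*\|=O_p\big(n^{-1/2}+\xi_n^{1/2}n^{-3/4}\big). \tag{2}
$$

When $\xi_n\ge\sqrt n$, (2) improves (1) by the factor $n^{1/4+\delta/2}$. The estimator does not need to know $\varepsilon$. The next theorem shows that no estimator has better rates.

**Theorem 2.** *There is $K_0(\tau)$ such that the following holds for $K\ge K_0(\tau)$, over the class of independent data satisfying Assumptions 2 and 3.*

*(i) The rate $r_n^*$ is a lower bound for $w^*$, $\Theta w^*$, $w^\circ$ and $\theta^\circ$, even under both (LB) and (UB).*

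*(ii) The rate $r_n^\circ$ is a lower bound for $w^\circ$ and $\theta^\circ$. Under (LB), the rate $r_n^{\rm LB}$ is a lower bound for them.*

**Remark 2.** Uniform root-$n$ estimation of either weight vector is therefore possible exactly when $\varepsilon=O(n^{-1/2})$. If $\varepsilon\sqrt n\to\infty$, then $r_n^*=o(r_n^\circ)$. Theorems 1(ii) and 2(ii) then show that, in the worst case, $w^*$ itself lies at distance of order $r_n^\circ$ from $w^\circ$. Fast convergence of $\widehat w-w^*$ thus does not mean that the weights are equally close to a population value.

The next theorem measures the value of each density condition under persistent misspecification.

**Theorem 3.** *Let $\varepsilon=1$ and $K\ge K_0(\tau)$. Under Assumptions 1–3, the minimax rates for $w^\circ$ and $\theta^\circ$ are as follows. Under Assumption 4 they are attained by $\widehat w$ and $\widehat\Theta\widehat w$.*

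| | with (LB) | without (LB) |
|---|---|---|
| **with (UB)** | $n^{-1/4}$ | $n^{-1/8}$ |
| **without (UB)** | $n^{-1/6}$ | $n^{-1/12}$ |

By Lemma 1, the candidates converge at rate $n^{-1/2}$ in the first column and $n^{-1/4}$ in the second. The averaging stage takes the square root of this rate under (UB), and the cube root otherwise.

## 4 Model Averaging for High Dimensional Data

We now let $p$ diverge and replace Assumptions 1–3 by the following.

**Assumption 5.** *The observations are independent, $M\le K$, and $\mathbb E\chi(x'\theta^\circ,x)\le K$. The smallest eigenvalue of $\Theta'\Sigma\Theta$ is at least $1/K$. For each $m$:*

*(i) $\widehat\theta^{(m)}$ minimizes $L_n$ over a known compact convex set $\mathcal T_m\subset V_m$ containing $\theta^{(m)}$, and $|x'\theta|\le K$ for all $\theta\in\mathcal T_m$;*

*(ii) $\Sigma_m=\mathbb Ex_{(m)}x_{(m)}'$ is invertible, and $x_{(m)}'\Sigma_m^{-1}x_{(m)}\le Kp$.*

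**Theorem 4.** *(i) Suppose that Assumption 5 holds, $p\le n$, and $\sup_{\mathcal W}|\Pi_n|=O_p(n^{3/4}p^{1/4})$. Then*

$$
\|\widehat w-w^\circ\|=O_p\{(p/n)^{1/12}\}.
$$

*(ii) Let $K\ge K_0(\tau)$, $p\to\infty$ and $p\le n^{1-\nu}$ for a fixed $\nu>0$. Then $(p/n)^{1/12}(\ln p)^{-1/2}$ is a lower bound for $w^\circ$ under Assumption 5, already with $M=3$.*

If the fitted coefficients are bounded, the tuning order $\sqrt{n/p}$ of BCSW gives $\sup|\Pi_n|=O(\sqrt{np})$, which part (i) allows.

**Remark 3.** BCSW let $M$ diverge while bounding the eigenvalues of the information matrix of the weights above and below. With bounded fits, the population form of this condition already bounds $M$. Precisely, suppose that $|x'\theta^{(m)}|\le K$ for all $m$, that $|x'\theta^\circ|\le K$, that Assumption 3 holds, and that the eigenvalues of $\Theta'\Sigma\Theta$ lie in $[1/K,K]$. Then $M\le C(\tau,K)$, as shown in Appendix B.

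## 5 A Least Favorable Example

The building block is a Laplace law with a flat middle part. Let $H>0$ and $|b|$ be small, and let $0<g\le1$. The law $F_{H,g,b}$ has density $g$ on $[-H,H]$. On each tail its density is proportional to $\phi$, with mass $\tau-gH-b$ on the left and $1-\tau-gH+b$ on the right. Hence

$$
F_{H,g,b}(y)=\tau-b+gy,\qquad |y|\le H. \tag{3}
$$

Let $J\ge1$, $N=n/J$ and $N^{-1/2}\le\varepsilon\le1$. Let $\ell$ be the smallest odd integer with $\ell\ge1+\ln J$, and put

$$
\kappa=2^{-\ell}\binom{\ell-1}{(\ell-1)/2},\qquad\text{so that}\quad (8\ell)^{-1/2}\le\kappa\le1/2 .
$$

Take either $g=\varepsilon^{-1/2}N^{-1/4}$ or $g=1$. For a small constant $c_1=c_1(\tau)$, set

$$
\eta=c_1\varepsilon,\qquad H=\frac{c_1^2}{g\sqrt N},\qquad \Delta=\frac H\ell,\qquad r=(\eta^2\kappa\Delta)^{1/3},\qquad s=\frac{\Delta}{2r}.
$$

The unknown parameters are odd integers $a_1,\dots,a_J\in[-\ell,\ell]$. With $U$ denoting a uniform law, define

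$$
b_j=\frac{1-\eta}{1-2\eta}\,g\Delta a_j,\qquad g_0=\frac{2\tau r}{\eta},\qquad b_0=s\eta\{3\tau-2F_{H,g,0}(-s)\},
$$

$$
Q=\tfrac12F_{H,g,0}+\tfrac\tau2\,U[-s-\Delta/2,\,-s+\Delta/2]+\tfrac{1-\tau}2\,U[1,2].
$$

The observations are independent and $p=J+2$. In the table, $e_j$ is the $j$th unit vector of $\mathbb R^J$, and $c+F$ is the law $F$ shifted by $c$.

| Cell | Probability | $x$ | Law of $y$ |
|---|---|---|---|
| $\mathrm I_j$ | $(1/2-\eta)/J$ | $(e_j,0,0)$ | $1+F_{H,g,b_j}$ |
| $\mathrm{II}_j$ | $\eta/J$ | $(e_j,-s,0)$ | $1+Q$ |
| III | $1/4$ | $(0,1,0)$ | $1+F_{r,g_0,b_0}$ |
| IV | $1/4$ | $(0,1,1)$ | $3+\Phi$ |

Candidate 1 uses the first $J$ covariates. Candidates 2 and 3 use covariates $J+1$ and $J+2$, respectively.

**Lemma 2.** *Let $c_1$ be small enough, and suppose that*

$$
2r(\ell+1)\le1,\qquad H\le\tau\kappa/8. \tag{4}
$$

*Let $\pi$ be the fraction of positive $a_j$, and suppose that $\pm(\pi-1/2)\in[\kappa/2,3\kappa/2]$ for one of the two signs. Then Assumption 3 holds. Moreover, $3w_3^\circ=\theta^\circ_{J+2}=2-u$, where $\pm u\in[r/8,r]$ with the same sign.*

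The mechanism is as follows. The first candidate has coefficients $1+\Delta a_j$, and the data do not reveal the signs of the $a_j$. The sign of $a_j$ decides whether the averaged fit in cell $\mathrm{II}_j$ lies above or below the narrow spike of $Q$. Covariate $J+1$ is only $-s$ in that cell, so its coefficient can move by $r=\Delta/(2s)$ without the fit entering the spike. Over this range the flat part in cell III offers little resistance. An uncertainty $\Delta$ in the first stage therefore becomes an uncertainty $(\eta^2\kappa\Delta)^{1/3}$ in the weights.

## 6 Conclusion

For the asymmetric Laplace density and under the assumptions above, this paper finds how far the weight convergence theorem of BCSW can be improved. Their estimator is minimax rate optimal in bounded dimension, and optimal up to $\sqrt{\ln p}$ in the setting of Section 4. Oracle weights and pseudo-true weights have different rates, because the averaging stage amplifies errors in the candidates. These are worst-case statements, and the least favorable laws vary with $n$.

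Three questions are not settled here. The first is the logarithmic gap in Theorem 4. The second is the exact rate for $w^*$ under strong mixing, which our results place between $r_n^*$ and $r_n^\circ$. The third is the extension to other tick-exponential densities, whose criteria need not be convex.

## Appendix A: Auxiliary Results

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau$ and $K$. We write $\|t\|_{3/2}$ for the $L_{3/2}$ norm of a function $t(x)$.

Let $d(e,t)=\int_0^t\{\mathbf 1(e\le z)-\mathbf 1(e\le0)\}dz$. This function is convex in $t$ and satisfies $0\le d(e,t)\le|t|\mathbf 1(|e|\le|t|)$. For a center $\vartheta$, the identity of Knight (1998) reads

$$
L_n(\vartheta+v)-L_n(\vartheta)=-S_n'v+D_n(v), \tag{A.1}
$$

where

$$
S_n=\frac1n\sum_i\{\tau-\mathbf 1(y_i\le x_i'\vartheta)\}x_i,\qquad D_n(v)=\frac1n\sum_id(y_i-x_i'\vartheta,\,x_i'v).
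$$

Put $S=\mathbb ES_n=-\nabla R(\vartheta)$.

Two functions of observations $k$ periods apart, each bounded by $b$, have covariance at most $4b^2\alpha(k)$ in absolute value. Under Assumption 1, an average of $n$ such terms therefore has standard deviation at most $Cbn^{-1/2}$. In particular, $\mathbb E\|S_n-S\|\le Cn^{-1/2}$.

Under Assumption 2 we have $\|v\|^2/K\le\mathbb E(x'v)^2\le(K\|v\|)^{1/2}\,\mathbb E|x'v|^{3/2}$. Hence

$$
\|x'v\|_{3/2}\ge\|v\|/K. \tag{A.2}
$$

**Lemma A.1.** *Let $q_0(x)$ be any function, and put $\chi_0(x)=\chi(q_0(x),x)$.*

*(i) Every interval of length $h$ has probability at most $h+\chi_0(x)$ under $f_0(\cdot|x)$.*

*(ii) Let $\mu$ be any law for $x$ with $\int\chi_0\,d\mu\le\bar\chi$. If $|q(x)-q_0(x)|\le B$ and $|t(x)|\le B$, then, with norms taken under $\mu$,*

$$
\iint d\big(y-q(x),t(x)\big)f_0(y|x)\,dy\,d\mu(x)\ \ge\ c(\tau,B)\,\frac{\|t\|_{3/2}^3}{\|t\|_{3/2}+\bar\chi}.
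$$

**Proof.** Let $a$ and $b$ be the probabilities of an interval of length $h$ under $\phi(\cdot-q_0)$ and $f_0(\cdot|x)$. The Cauchy-Schwarz inequality gives $(a-b)^2\le b\chi_0$. Since $\phi\le1/4$,

$$
a^2+b^2\le b(2a+\chi_0)\le b(h+\chi_0).
$$

This proves (i). If the interval lies within $2B$ of $q_0$, then $a\ge ch$, so $b\ge ch^2/(h+\chi_0)$.

Apply the last bound to the interval between $q$ and $q+t/2$. On it, $d(y-q,t)\ge|t|/2$. The inner integral in (ii) is therefore at least $c|t|^3/(|t|+\chi_0)$. Finally, Cauchy-Schwarz and $\|t\|_1\le\|t\|_{3/2}$ give

$$
\|t\|_{3/2}^3=\Big(\int|t|^{3/2}d\mu\Big)^2\le\big(\|t\|_{3/2}+\bar\chi\big)\int\frac{|t|^3}{|t|+\chi_0}\,d\mu .\qquad\square
$$

**Lemma A.2.** *Let Assumptions 1–3 hold, let $\vartheta$ be $\theta^\circ$ or some $\theta^{(m)}$, and let $0<h\le1$. There is $Z\ge0$ with $\mathbb EZ\le Cn^{-1/2}$ such that*

$$
D_n(v)\ge\|v\|\Big(\frac{ch^2}{h+\varepsilon}-Z\Big)\qquad\text{for all }\|v\|\ge h .
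$$

*If (LB) holds and $\vartheta=\theta^{(m)}$, then $\varepsilon$ may be replaced by $0$.*

**Proof.** Since $D_n$ is convex and $D_n(0)=0$, it suffices to treat $\|v\|=h$. Take a net $\{v_l\}$ of this sphere with mesh $h/(2K^2)$ and at most $C$ points. Put

$$
t_l(x)=\operatorname{sgn}(x'v_l)\,\{|x'v_l|-h/(2K)\}_+ .
$$

If $\|v-v_l\|\le h/(2K^2)$, then $t_l(x)$ lies between $0$ and $x'v$. Hence

$$
D_n(v)\ge W_l:=\frac1n\sum_id\big(y_i-x_i'\vartheta,\,t_l(x_i)\big).
$$

By (A.2), $\|t_l\|_{3/2}\ge h/(2K)$. Lemma A.1 with $q_0=x'\theta^\circ$ gives $\mathbb EW_l\ge ch^3/(h+\varepsilon)$. Under (LB) with $\vartheta=\theta^{(m)}$, each summand has conditional mean at least $ct_l^2$, so $\mathbb EW_l\ge ch^2$. The summands are bounded by $Kh$. Thus $Z=h^{-1}\sum_l|W_l-\mathbb EW_l|$ has the required properties. $\square$

## Appendix B: Upper Bounds

Let $\Delta_n=r_n^*$ in general, and $\Delta_n=n^{-1/2}$ under (LB).

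**Proof of Lemma 1.** Take $\vartheta=\theta^{(m)}$ and $v=\widehat\theta^{(m)}-\theta^{(m)}$. Since $S$ is orthogonal to $V_m$, (A.1) gives $D_n(v)\le\|S_n-S\|\,\|v\|$.

Fix $A\ge1$ and let $h=A\Delta_n$, which is at most 1 for large $n$. If $\|v\|\ge h$, then Lemma A.2 yields

$$
Z+\|S_n-S\|\ge\frac{ch^2}{h+\varepsilon}\ge\frac c2\min\Big(h,\frac{h^2}\varepsilon\Big)\ge\frac c2An^{-1/2},
$$

where $\varepsilon$ is replaced by $0$ under (LB). By Markov's inequality, this event has probability at most $C/A$. $\square$

**Proof of Theorem 1.** By Lemma 1, it suffices to work on the event $\|\widehat\Theta-\Theta\|\le A_0\Delta_n$ for a fixed $A_0$. Constants may now depend on $A_0$. For large $n$, Assumption 2 gives $c\|u\|\le\|\widehat\Theta u\|\le C\|u\|$ for all $u$.

*Part (i).* Take $\vartheta=\theta^\circ$, and put

$$
u=\widehat w-w^\circ,\qquad v_0=(\widehat\Theta-\Theta)w^\circ,\qquad v=\widehat\Theta\widehat w-\theta^\circ=v_0+\widehat\Theta u .
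$$

The inequality $G_n(\widehat w)\le G_n(w^\circ)$ and (A.1) give

$$
D_n(v)\le D_n(v_0)+S_n'\widehat\Theta u+\Lambda_n\|u\| .
$$

Optimality of $w^\circ$ gives $S'\Theta u\le0$. Also $\|S\|\le K$. Therefore

$$
S_n'\widehat\Theta u\le(S_n-S)'\widehat\Theta u+S'(\widehat\Theta-\Theta)u\le O_p(\Delta_n)\|u\| .
$$

Since $\|v_0\|\le C\Delta_n$, Lemma A.1(i) and Markov's inequality give

$$
D_n(v_0)\le\frac{C\Delta_n}n\sum_i\mathbf 1(|y_i-x_i'\theta^\circ|\le C\Delta_n)=O_p(\Delta_n^2+\varepsilon\Delta_n).
$$

Under (UB) this bound is $O_p(\Delta_n^2)$.

Let $h\in[\Delta_n,1]$ be nonrandom. On the event $\|v\|\ge h$ we have $\|u\|\le C\|v\|$. Apply Lemma A.2 and divide by $\|v\|$ to get

$$
\frac{h^2}{h+\varepsilon}\le O_p(\Delta_n)+O_p(\varepsilon\Delta_n/h), \tag{B.1}
$$

where the $O_p$ bounds do not depend on the choice of $h$. The last term is absent under (UB).

Choose $h=A(\Delta_n+\varepsilon^{2/3}\Delta_n^{1/3})$ with $A\ge1$, and put $\omega=\max(\Delta_n,\varepsilon^{1/3}\Delta_n^{2/3})$. The right side of (B.1) is $O_p(\omega)$. Checking the cases $\varepsilon\le\Delta_n$ and $\varepsilon>\Delta_n$ shows that $h\ge A\omega$ and $h^2\ge A\omega\varepsilon$. The left side is therefore at least $A\omega/2$. Letting $A$ grow proves

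$$
\|v\|=O_p\big(\Delta_n+\varepsilon^{2/3}\Delta_n^{1/3}\big).
$$

The same bound holds for $\|u\|\le C(\|v\|+\Delta_n)$.

Under (LB) this rate is $r_n^{\rm LB}$. In general it is $O(n^{-1/2})$ when $\varepsilon\le n^{-1/2}$. When $\varepsilon>n^{-1/2}$, we have $\Delta_n\le2\varepsilon^{1/2}n^{-1/4}\le2\varepsilon$, so the rate is $O(\varepsilon^{5/6}n^{-1/12})$.

To treat $w^*$, drop the penalty and integrate each summand over $y_i$ against $f_0(\cdot|x_i)$, holding the parameters fixed. This turns $L_n$ into $R_n$. It preserves the means, bounds, convexity and monotonicity used above and in Lemma A.2. Hence $\|w^*-w^\circ\|$ and $\|\widehat\Theta w^*-\theta^\circ\|$ obey the same rates.

Finally, $\ln\phi$ is 1-Lipschitz, so

$$
\chi(q,x)\le2\chi(q_0,x)+2(e^{|q-q_0|}-1)^2\{1+\chi(q_0,x)\}.
$$

Taking $q_0=x'\theta^\circ$ gives $\xi_n/n=O_p\{\varepsilon+(r_n^\circ)^2\}=O_p(\varepsilon+1/n)$.

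*Part (ii).* Define

$$
Z_n=\sup_\theta\Big\|\frac1n\sum_i\{\mathbf 1(y_i\le x_i'\theta)-F_0(x_i'\theta|x_i)\}x_i\Big\| .
$$

Given the covariates, the summands are independent and centered. The sets $\{y\le x'\theta\}$ form a VC class of bounded index. Symmetrization and the entropy bound for VC classes give $\mathbb EZ_n\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Integration along segments shows that $L_n-R_n$ is $Z_n$-Lipschitz.

Put $\vartheta=\widehat\Theta w^*$ and $v=\widehat\Theta(\widehat w-w^*)$. From $G_n(\widehat w)\le G_n(w^*)$ we get

$$
R_n(\vartheta+v)-R_n(\vartheta)\le C(Z_n+\Lambda_n)\|v\| .
$$

For a bound in the other direction, expand the left side by Knight's identity. The linear term is nonnegative because $w^*$ is optimal. Apply Lemma A.1(ii) to the remainder, with $\mu$ the empirical law of the covariates. With probability tending to one, the empirical second moment matrix has smallest eigenvalue at least $1/(2K)$. Then (A.2) holds under $\mu$ with $2K$ in place of $K$, and

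$$
R_n(\vartheta+v)-R_n(\vartheta)\ge\frac{c\|v\|^3}{\|v\|+\bar\chi}.
$$

The two bounds give $\|v\|=O_p(n^{-1/2}+\bar\chi^{1/2}n^{-1/4})$. The choice $q_0=x'\vartheta$ gives $\bar\chi=\xi_n/n$, which proves (2). The choice $q_0=x'\theta^\circ$ gives $\bar\chi=O_p(\varepsilon)$, which proves the rate $r_n^*$. Lastly, $\|\widehat\Theta\widehat w-\Theta w^*\|\le\|v\|+C\Delta_n$. $\square$

**Proof of the upper bounds in Theorem 3.** The second row is Theorem 1(i). Under (UB), take $h=A\Delta_n^{1/2}$ in (B.1). The left side is at least $A^2\Delta_n/2$, and the right side is $O_p(\Delta_n)$. Both errors are therefore $O_p(\Delta_n^{1/2})$, which is the first row. $\square$

**Proof of Theorem 4(i).** Fix $m$ and identify $V_m$ with $\mathbb R^{k_m}$. Let $\sigma_i$ be independent random signs, and put $Y=n^{-1}\sum_i\sigma_ix_{i(m)}$. For an independent copy $x$ and $v\in V_m$, Hölder's inequality gives

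$$
|Y'v|=\big|\mathbb E_x\{(Y'\Sigma_m^{-1}x_{(m)})(x'v)\}\big|\le\{\mathbb E_x(Y'\Sigma_m^{-1}x_{(m)})^4\}^{1/4}\,\|x'v\|_{3/2}.
$$

Given $x$, the terms $\sigma_ix_{i(m)}'\Sigma_m^{-1}x_{(m)}$ are independent and centered. Their variances and absolute values are at most $Kp$. Their average thus has fourth moment at most $3(Kp/n)^2+(Kp/n)^3$. It follows that

$$
\mathbb E\sup_{\|x'v\|_{3/2}\le h}|Y'v|\le Ch\sqrt{p/n}.
$$

The contraction inequality states that applying 1-Lipschitz maps vanishing at zero at most doubles the expected absolute supremum of a Rademacher sum (Ledoux and Talagrand, 1991, Theorem 4.12). Together with symmetrization, it gives

$$
\mathbb E\sup_{\|x'v\|_{3/2}\le h}\big|(L_n-R)(\theta^{(m)}+v)-(L_n-R)(\theta^{(m)})\big|\le Ch\sqrt{p/n}. \tag{B.2}
$$

The same bound holds for $n^{-1}\sum_i|x_i'v|-\mathbb E|x'v|$.

By Lemma A.1, $R(\theta^{(m)}+v)-R(\theta^{(m)})\ge c\|x'v\|_{3/2}^3$ whenever $\theta^{(m)}+v\in\mathcal T_m$. Put $v_m=\widehat\theta^{(m)}-\theta^{(m)}$. If $\|x'v_m\|_{3/2}\ge h$, convexity gives a point of norm $h$ on the segment from $0$ to $v_m$ where the increment of $L_n$ is nonpositive. By (B.2), this has probability at most $Ch^{-2}\sqrt{p/n}$. Hence $\|x'v_m\|_{3/2}=O_p\{(p/n)^{1/4}\}$. The bound stated after (B.2) gives the same rate for $n^{-1}\sum_i|x_i'v_m|$.

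Since $\rho$ is 1-Lipschitz,

$$
\sup_{\mathcal W}|L_n(\widehat\Theta w)-L_n(\Theta w)|=O_p\{(p/n)^{1/4}\}.
$$

The vector $\Theta'x$ is bounded and $M\le K$, so contraction also gives $\sup_{\mathcal W}|(L_n-R)(\Theta w)|=O_p(n^{-1/2})$. With the bound on the penalty, we obtain

$$
R(\Theta\widehat w)-R(\Theta w^\circ)=O_p\{(p/n)^{1/4}\}.
$$

Optimality of $w^\circ$, Lemma A.1 and the argument for (A.2), applied to $\Theta'x$, bound the left side below by $c\|\widehat w-w^\circ\|^3$. $\square$

**Proof of Remark 3.** Put $z=\Theta'x$ and $v=\mathbb E[\{\tau-\mathbf 1(y\le0)\}z]$. Convexity and Lemma A.1 give

$$
v_m\ge R(0)-R(\theta^{(m)})\ge c\|z_m\|_{3/2}^3\ge c .
$$

On the other hand, $\|v\|^2\le\mathbb E|z'v|\le\sqrt K\|v\|$. Hence $Mc^2\le\|v\|^2\le K$. $\square$

## Appendix C: Lower Bounds

In this appendix $c$, $C$ and the $O(\cdot)$ terms depend only on $\tau$. The constant $c_1$ is chosen small afterwards, and then $K_0$ is chosen large. We may assume $\varepsilon\le1$, since replacing $\varepsilon$ by $\min(\varepsilon,1)$ shrinks the class and changes the rates by bounded factors.

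Let $f_{H,g,b}$ be the density of $F_{H,g,b}$. Outside $[-H,H]$ it equals $\phi\cdot\{1+O(H+|b|)\}$. In particular it is at most 1 everywhere, and $F_{H,g,b}=\Phi+O(H+|b|)$ uniformly. The middle part contributes at most $2H/g$ to the following integral, so

$$
\int\frac{\{\phi(y-q)-f_{H,g,b}(y)\}^2}{f_{H,g,b}(y)}\,dy\le C(H/g+b^2+q^2),\qquad|q|\le2. \tag{C.1}
$$

Moreover,

$$
f_{H,g,b}/f_{H,g,0}=1+bT. \tag{C.2}
$$

Here $T$ equals $-1/(\tau-gH)$, $0$ and $1/(1-\tau-gH)$ on the left tail, the middle part and the right tail. It is bounded by $C$ and has mean zero under $F_{H,g,0}$.

We use one testing fact throughout. If two laws of the sample are within $1/5$ in total variation, then every test between them errs with probability at least $2/5$ under one of them.

**Proof of Lemma 2.** For both choices of $g$, the definitions give

$$
H\le H/g\le c_1\eta,\quad r\le c_1^{1/3}\eta,\quad s\le c_1^{2/3},\quad g_0\le2c_1^{1/3},\quad |b_0|\le3s\eta,\quad|b_j|\le2gH .
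$$

All the laws are therefore well defined. By (4), $s\ge H+\Delta$. The spike of $Q$ thus lies to the left of $[-H,H]$, and $Q(y)=\tau+gy/2$ on that interval.

*Step 1: the candidates.* At the point $1+t$ with $|t|\le H$, the first-order condition for the $j$th coefficient of candidate 1 is

$$
(1/2-\eta)(gt-b_j)+\eta gt/2=0 .
$$

Its solution is $t=\Delta a_j$, so this coefficient is $\beta_j=1+\Delta a_j$. Candidate 3 has coefficient 3. The coefficient $\gamma$ of candidate 2 satisfies

$$
\Phi(\gamma-1)+\Phi(\gamma-3)=2\tau+O(c_1).
$$

For small $c_1$, it is as close as we wish to the root $\gamma_0\in(1,3)$ of this equation without the error term.

*Step 2: the weights.* For $|u|\le r$, consider

$$
w(u)=\Big(1,\ \frac{1+u}\gamma,\ \frac{2-u}3\Big)\in\mathcal W,\qquad \Theta w(u)=(\beta_1,\dots,\beta_J,\,1+u,\,2-u).
$$

We compute the partial derivatives of $R$ at $\Theta w(u)$. The fit in cell IV is 3, so $\partial_{J+2}R=0$. For $j\le J$, subtracting the first-order condition of Step 1 gives

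$$
\partial_jR=\frac\eta J\{Q(\Delta a_j-s-su)-Q(\Delta a_j)\}\le0 .
$$

The derivative in $w_1$ is $\sum_j\beta_j\partial_jR\le0$, as optimality at $w_1=1$ requires. By (3), the remaining derivative is

$$
\partial_{J+1}R=\frac{g_0u-b_0}4-\frac{s\eta}J\sum_j\{Q(\Delta a_j-s-su)-\tau\}.
$$

We have $|su|\le\Delta/2$ and $|a_j|\ge1$. The argument of $Q$ is thus above the spike if $a_j>0$, and below it if $a_j<0$. Since $f_{H,g,0}\le1$,

$$
\Big|Q(\Delta a_j-s-su)-\tfrac12F_{H,g,0}(-s)-\tfrac\tau2\mathbf 1(a_j>0)\Big|\le H .
$$

Insert the definition of $b_0$ and the identity $g_0/4=s\eta\tau\kappa/r$. Using (4), we get

$$
\partial_{J+1}R=s\eta\tau\kappa\Big\{\frac ur-\frac{\pi-1/2}{2\kappa}+\omega(u)\Big\},\qquad|\omega(u)|\le\frac18 .
$$

This continuous function has a zero with $\pm u\in[r/8,r]$. At that zero, $w(u)$ satisfies all the optimality conditions of the strictly convex problem defining $w^\circ$. Hence $w^\circ=w(u)$.

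*Step 3: the divergence.* By (C.1), $\chi(x'\theta^\circ,x)\le CH/g\le C\eta$ in cell $\mathrm I_j$. In cell $\mathrm{II}_j$ it is at most $C$, because $Q$ has density at least $f_{H,g,0}/2$. These cells have total probability $\eta$. In cell III it is at most $C(r/g_0+b_0^2+r^2)\le C\eta$, and in cell IV it is zero. Thus $\mathbb E\chi(x'\theta^\circ,x)\le Cc_1\varepsilon\le\varepsilon$. $\square$

**Proof of Theorem 2(i).** Use the covariates and candidates of Section 5 with $J=1$ and $\eta=0$, so that cell II is absent. Give cell I the law $1+\Phi$, and keep cell IV. The two hypotheses differ only in cell III.

- If $\varepsilon\le n^{-1/2}$, its law is $(1\pm H)+\Phi$, with $H=c_1^2n^{-1/2}$.
- Otherwise its law is $1+F_{H,g,\pm gH}$, with $g=\varepsilon^{-1/2}n^{-1/4}$ and $H=c_1^2\varepsilon^{1/2}n^{-1/4}$.

In both cases $H$ has the order of $r_n^*$, and the $\tau$th quantile in cell III is $1\pm H$. The candidate coefficients are $1$, $\gamma$ and $3$, with $\gamma$ close to $\gamma_0$. A weight in $\mathcal W$ fits all three cell quantiles, so $\theta^\circ=(1,1\pm H,2\mp H)$ and $3w_3^\circ=2\mp H$.

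Assumption 2 and (UB) are immediate. The divergence is zero in the first case, and at most $CH/g\le\varepsilon$ in the second. Condition (LB) holds because the candidate fits in cell III are $0$ and $\gamma$, which are bounded away from the flat part.

The likelihood ratio of one observation is $1+O(c_1^2n^{-1/2})$. This follows from the Lipschitz property of $\ln\phi$ in the first case, and from (C.2) in the second. The chi-square divergence between the two samples is then at most $e^{Cc_1^4}-1$, so their total variation distance is at most $1/5$. The testing fact proves the claim for $w^\circ$ and $\theta^\circ$.

Now let $\widehat\gamma_2$ and $\widehat\gamma_3$ be the fitted coefficients of candidates 2 and 3. By Lemma 1, with probability tending to one all cells are nonempty, $\widehat\gamma_2\ge1+H$ and $2+H\le\widehat\gamma_3\le4$. On this event the oracle fits cells III and IV exactly, so $\widehat\gamma_3w_3^*=2\mp H$.

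Given an estimator $\widetilde w$, test by the sign of $2-\widehat\gamma_3\widetilde w_3$. On the event above, an error implies $|\widetilde w_3-w_3^*|\ge H/4$. Under one hypothesis this has probability at least $2/5-o(1)$. The claim for $\Theta w^*$ follows because its third coordinate is $3w_3^*$. $\square$

**Proof of Theorems 2(ii) and 4(ii).** For $\varepsilon\le n^{-1/2}$, Theorem 2(ii) follows from part (i). In the remaining cases we use the example of Section 5.

*Step 1: two priors.* Let $B$ be binomial with parameters $(\ell,1/2)$. Consider the laws of $2B-\ell$ given that $B$ is even and given that $B$ is odd. Their moments of order below $\ell$ agree, because $\sum_k(-1)^k\binom\ell kP(k)=0$ for every polynomial $P$ of degree below $\ell$. The two laws are mirror images, and

$$
\Big|\sum_{k>\ell/2}(-1)^k\binom\ell k\Big|=\binom{\ell-1}{(\ell-1)/2}.
$$

We can therefore label them $\mu_\pm$ so that $\mu_\pm(a>0)=1/2\pm\kappa$.

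Under the hypothesis $\pm$, draw $a_1,\dots,a_J$ independently from $\mu_\pm$. By Chebyshev's inequality, the condition on $\pi$ in Lemma 2 fails with probability at most $1/(J\kappa^2)\le8\ell/J$. For $J=1$ it never fails, since then $\ell=1$, $\kappa=1/2$ and $a_1=\pm1$.

*Step 2: the mixtures are close.* Condition on the covariates, whose law is the same under both hypotheses. Let $N_j$ be the number of observations in cell $\mathrm I_j$. The two mixture laws are products over cells and differ only in the cells $\mathrm I_j$. By (C.2), their densities in cell $\mathrm I_j$, relative to the law with $b_j=0$, are

$$
\mathcal L_\pm=\mathbb E_{\mu_\pm}\prod_{i\in\mathrm I_j}\{1+b_jT(y_i-1)\}.
$$

Write $\mathbb E_0$ for expectation when $b_j=0$. Products of the $T(y_i-1)$ over distinct index sets are orthogonal under $\mathbb E_0$. Hence

$$
\mathbb E_0(\mathcal L_+-\mathcal L_-)^2=\sum_{l\ge\ell}\binom{N_j}l(\mathbb E_0T^2)^l\big(\mathbb E_{\mu_+}b_j^l-\mathbb E_{\mu_-}b_j^l\big)^2 .
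$$

We have $\mathbb E\binom{N_j}l\le N^l$ and $N(2gH)^2\,\mathbb E_0T^2\le Cc_1^4\le1/64$. Apply Cauchy-Schwarz in each cell, average over the covariates, and sum over $j$. The total variation distance between the mixtures is then at most

$$
J\Big(\sum_{l\ge\ell}64^{-l}\Big)^{1/2}\le\sqrt2\,J\,8^{-\ell}\le\frac{\sqrt2}8<\frac15 .
$$

*Step 3: reduction to testing.* Suppose that (4) holds and that the failure probability in Step 1 is at most $1/10$. Given $\widetilde w$, test by the sign of $2-3\widetilde w_3$. Under one prior the test errs with probability at least $2/5$. So it errs with probability at least $3/10$ for some $(a_j)$ satisfying the condition of Lemma 2 with that prior's sign. By Lemma 2, an error implies $|\widetilde w_3-w_3^\circ|\ge r/24$. The same argument applies to $\theta^\circ_{J+2}=3w_3^\circ$.

*Step 4: Theorem 2(ii).* Take $J=1$. Then (4) holds for small $c_1$. Assumption 2 holds because $\Theta=\operatorname{diag}(\beta_1,\gamma,3)$, and cells I, III and IV each have probability at least $1/4$. Also

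$$
r^3=\frac{c_1^4\,\varepsilon^2}{2g\sqrt n}.
$$

With $g=\varepsilon^{-1/2}n^{-1/4}$, the order of $r$ is $\varepsilon^{5/6}n^{-1/12}$. With $g=1$, it is $\varepsilon^{2/3}n^{-1/6}$. In the latter case the densities are bounded below on bounded sets, except on the flat part in cell III. The candidate fits in that cell are $0$ and $\gamma$, so (LB) holds.

*Step 5: Theorem 4(ii).* Take $J=p-2$, $\varepsilon=1$ and $g=N^{-1/4}$. Then $H\le N^{-1/4}$, $r\le N^{-1/12}$, $N\ge n^\nu$ and $\ell\le3+\ln p$. Hence (4) holds for large $n$, and $8\ell/J\to0$.

Let $\mathcal T_m=V_m\cap[-4,4]^p$, on which all fits are bounded by 4. The leverages of the three candidates are at most $2J$, $2$ and $4$. The cells $\mathrm I_j$, III and IV bound the smallest eigenvalue of $\Theta'\Sigma\Theta$ below. Thus Assumption 5 holds. Finally,

$$
r^3=c_1^4\,\kappa\,\ell^{-1}N^{-1/4}\ge c\,c_1^4\,(p/n)^{1/4}(\ln p)^{-3/2}.\qquad\square
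$$

**Proof of the lower bounds in Theorem 3.** Theorem 2 gives the entries $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/12}$. For the entry $n^{-1/8}$, put

$$
\eta=c_1,\qquad g=n^{-1/4},\qquad H=c_1^2n^{-1/4},\qquad g_0=2\sqrt H,\qquad r=\eta g_0 .
$$

Take independent observations from the following law.

| Cell | Probability | $x$ | Law of $y$ |
|---|---|---|---|
| I | $1/2-\eta$ | $(1,0,0,0)$ | $1+\Phi$ |
| II | $\eta$ | $(1,0,0,1)$ | $F_\pm:=F_{H,g,\pm gH}$ |
| III | $1/4$ | $(0,1,0,0)$ | $1+F_{r,g_0,0}$ |
| IV | $1/4$ | $(0,1,1,0)$ | $3+\Phi$ |

The candidates use the covariate sets $\{1\}$, $\{2,4\}$ and $\{3\}$. Their coefficients are $\beta$, $(\gamma,\pm H)$ and $3$, with $\gamma$ close to $\gamma_0$. Whatever the other coefficients are,

$$
\partial_1R\le(1/2-\eta)\{\Phi(\theta_1-1)-\tau\}+\eta<0\qquad\text{for }\theta_1\le1-C\eta. \tag{C.3}
$$

Also $\partial_1R>0$ at $(1,0,0,0)$. Hence $\beta\in[1-C\eta,1]$.

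For $|u|\le r$, put $w_2=(1+u)/\gamma$ and $w_3=(2-u)/3$. The derivative in $w_3$ then vanishes. Let $w_1(u)$ be the minimizer over $w_1\in[0,1]$. It is continuous in $u$ by strict convexity, and (C.3) gives $w_1(u)\beta\in[1-C\eta,1]$. The fit in cell II is therefore at least $1/2$, so

$$
\psi(u):=F_\pm\{w_1(u)\beta\pm w_2H\}-\tau\in[c,1].
$$

Since $g_0r=4\eta H$, the derivative in $w_2$ equals

$$
\frac{\gamma g_0u}4\pm\eta H\psi(u)=\eta H\Big\{\frac{\gamma u}r\pm\psi(u)\Big\}.
$$

As $1<\gamma<3$, it has a zero with $\mp u\in[cr/3,r]$, and this zero gives $w^\circ$. The two values of $3w_3^\circ=\theta_3^\circ$ thus differ by at least $2cr/3$, which has order $n^{-1/8}$.

Assumption 2 holds because $\eta$ is a constant, and (UB) holds because all densities are at most 1. By (C.1) and the Lipschitz property of $\ln\phi$, the divergence is at most $C\eta^2$ in cell I, $C$ in cell II and $C\eta$ in cell III. It is zero in cell IV, so its mean is at most $C\eta\le1$. As in the proof of Theorem 2(i), the two samples are within $1/5$ in total variation. The testing fact completes the proof. $\square$
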